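# NON-OCCURRENCE OF THE LAVRENTIEV GAP AT ALMOST EVERY TIME TRANSLATE FOR DRIFTLESS BOLZA PROBLEMS WITH A LOCALLY BOUNDED LAGRANGIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the functional $F(y,u)=\int\Lambda(s,y(s),u(s))\,ds$ under the dynamics $y'=b(y)u$, with an arbitrary state constraint and controls in a cone. Let $b$ and $\Lambda\ge0$ be Borel and bounded on bounded sets. We prove that, for any process, almost every time translate of finite energy is free of the Lavrentiev gap, with both end points prescribed. No convexity, growth or regularity in time is needed.

If the null control is allowed and $\Lambda$ is continuous either in $s$ or in $(y,u)$, we obtain a formula for the infimum over bounded controls, with any nonnegative end cost. It equals the infimum, over integrable controls, of the *essential* infimum of the cost with respect to the departure time. This gives a necessary and sufficient condition for the Lavrentiev phenomenon.

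We also prove two converse results. Every compact null set consists of exceptional translations for some smooth Lagrangian that is strictly convex in the velocity. A locally Lipschitz system $y'=f(y)+b(y)u$, with free controls and $b$ of constant positive rank, avoids the phenomenon for all autonomous, locally bounded Lagrangians if and only if $f$ lies in the range of $b$.

**Keywords.** Approximation; Drift; Lavrentiev phenomenon; Non-autonomous; Reparametrization; State constraint.

**2020 Mathematics Subject Classification.** 49N60, 49J15, 49J45.

## 1. Introduction

Let $I=[t,T]$ and let $(\mathscr P)$ be the problem of minimizing
$$\mathcal C(y,u):=F(y,u)+g(y(T)),\qquad F(y,u):=\int_t^T\Lambda(s,y(s),u(s))\,ds,$$
subject to
$$y'=b(y)u,\qquad y(t)=X,\qquad y(s)\in\mathscr S,\qquad u(s)\in\mathscr U,$$
where $\mathscr U$ is a cone. Let $V_1$ and $V_\infty$ be the infima over integrable and over bounded controls. The Lavrentiev phenomenon is the inequality $V_1<V_\infty$. Manià [11] and Ball and Mizel [2] showed that it occurs in the calculus of variations, even for polynomial Lagrangians.

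Alberti and Serra Cassano [1] proved that a local boundedness condition excludes the phenomenon for autonomous problems with one prescribed end point. Cellina, Ferriero and Marchini [6] built approximations by changes of time alone, a method that preserves state constraints. Mariconda extended both approaches to non-autonomous, extended valued Lagrangians in [12, 14]. He treated $(\mathscr P)$ with $g=0$ in [13], which is our starting point. There $\Lambda$ is radially convex in $u$ and satisfies a Lipschitz condition in time, called Condition (S).

For scalar problems, the balance conditions of [3, 4] allow much less regularity in time. Like Condition (S), they are sufficient conditions that compare $\Lambda(s',y,v)$ with $\Lambda(s,y,v)$ pointwise. Other criteria use regularity in the state variable (see [10]). Buttazzo and Mizel [5] described the gap by a relaxed functional, which is itself defined through Lipschitz approximations.

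We ask what remains of the autonomous theorem when the dependence on time is unrestricted, and what exactly separates $V_\infty$ from $V_1$. Both answers involve the energy of the translates of a process,
$$G(\omega):=\int_t^T\Lambda(\tau+\omega,y(\tau),u(\tau))\,d\tau .$$
Suppose for simplicity that $\Lambda\geq0$ is Borel and bounded on bounded sets.

- For every process and almost every $\omega$ with $G(\omega)<+\infty$, there is no gap at the translate by $\omega$ (Theorem 3.2). The autonomous theorem is the case in which all the translates are equivalent.
- If $\Lambda$ is also continuous in $s$ and $g=0$, then
$$V_1=\inf_{(y,u)}G(0),\qquad V_\infty=\inf_{(y,u)}\ \operatorname*{ess\,liminf}_{\omega\to0^+}G(\omega),$$
where *both* infima are over integrable controls. A similar formula holds with any end cost if $0\in\mathscr U$ (Theorem 3.4).

For these problems, the phenomenon occurs exactly when nearly optimal performance requires exact timing. Parts of these results hold for extended valued Lagrangians. In particular, for Borel Lagrangians, we recover [13, Theorem 3.1] without radial convexity.

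Theorem 5.1 shows that any compact null set of translations can be exceptional. Theorem 6.1 shows that, for locally Lipschitz control-affine systems of constant positive rank, the autonomous theorem holds only when a feedback removes the drift.

As in [1, 6, 12, 13], we slow the trajectory down where the control is large and make up the lost time elsewhere. The resulting delay may grow in infinitely many steps. Without a pointwise condition in time, this raises two difficulties. The set $\{G<+\infty\}$ may be nowhere dense, and $G$ does not control the energy when the delay varies along the trajectory. Lemma 4.1 overcomes both by letting the delay advance through the *quantiles* of a measure carried by the good translations. The initial quantile is then selected by averaging, in the spirit of the choice of a grid in [9].

## 2. Basic assumptions, translates and the gap

### 2.1. Basic Assumptions

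The following hold throughout.

- $\Lambda:\mathbb R\times\mathbb R^n\times\mathbb R^m\to[0,+\infty]$ is Borel. If it is given only for $s\in I$, we extend it by its values at $s=t$ and $s=T$.
- $b:\mathbb R^n\to L(\mathbb R^m;\mathbb R^n)$ is Borel and bounded on bounded sets.
- $\mathscr S\subset\mathbb R^n$ and $g:\mathbb R^n\to[0,+\infty]$ are arbitrary.
- $\mathscr U\subset\mathbb R^m$ satisfies $\lambda\mathscr U\subset\mathscr U$ for all $\lambda>0$.

A *process* on a compact interval $J$ is a pair $(y,u)\in W^{1,1}(J;\mathbb R^n)\times L^1(J;\mathbb R^m)$ such that $y(J)\subset\mathscr S$ and, almost everywhere, $y'=b(y)u$ and $u\in\mathscr U$. Its energy $F(y,u)$ is the integral of $\Lambda(s,y,u)$ over $J$. It is *admissible* if $J=I$ and $y(t)=X$. We always take Borel representatives of the controls.

### 2.2. Notation

We write $|A|$ for Lebesgue measure, $\mathcal H^d$ for Hausdorff measure and $\chi_A$ for the characteristic function of $A$.

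The *translate by $\omega$* of a process on $I$ is the process $(y(\cdot-\omega),u(\cdot-\omega))$ on $I+\omega$. For an interval $J\subset I$ set
$$G_J(\omega):=\int_J\Lambda(\tau+\omega,y(\tau),u(\tau))\,d\tau,\qquad G:=G_I.$$
These functions are Borel by Tonelli's theorem. Their one-sided essential lower limits are
$$G_J^+(\omega):=\sup_{\beta>0}\ \operatorname*{ess\,inf}_{]\omega,\omega+\beta[}G_J,\qquad G_J^-(\omega):=\sup_{\beta>0}\ \operatorname*{ess\,inf}_{]\omega-\beta,\omega[}G_J .$$

A *change of time* is an absolutely continuous map $\varphi:J\to\mathbb R$ with $\operatorname{ess\,inf}\varphi'>0$. Its inverse is Lipschitz, and both maps preserve null sets. By the chain rule, the *reparametrization*
$$y^\varphi:=y\circ\varphi^{-1},\qquad u^\varphi:=(u/\varphi')\circ\varphi^{-1}$$
of a process on $J$ is a process on $\varphi(J)$. Its energy is
$$F(y^\varphi,u^\varphi)=\int_J\Lambda\Big(\varphi,y,\frac u{\varphi'}\Big)\varphi'\,d\tau. \tag{2.1}$$

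### 2.3. Lavrentiev gap at a process

**Definition 2.1.** An *approximating sequence* for a process $(y,u)$ is a sequence of processes $(y_k,u_k)$ on the same interval such that:

1. each $u_k$ is essentially bounded;
2. each $y_k$ has the same initial value as $y$;
3. $(y_k,u_k)\to(y,u)$ in $W^{1,1}\times L^1$.

It *keeps both end points* if the final values also agree. At a process of finite energy there is *no gap* if some approximating sequence satisfies $\limsup_kF(y_k,u_k)\le F(y,u)$. There is *no two end point gap* if the sequence can be chosen to keep both end points.

### 2.4. Conditions along a process

Let $(y,u)$ be a process on $I$. The first condition below allows one to slow down anywhere. The second allows one to accelerate somewhere.

**(B$_y$)** There is $r\in\,]0,1]$ such that, for every $R>0$, some constant $C_R$ satisfies, for a.e. $\tau\in I$,
$$\Lambda(s,y(\tau),\lambda u(\tau))\le C_R\quad\text{whenever } |s|\le R,\quad 0<\lambda\le1,\quad\lambda|u(\tau)|\le r.$$

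**(A$_y$)** There are $\lambda>1$ and a set $E\subset I$ of positive measure such that $\Lambda(s,y(\tau),\lambda u(\tau))$ is bounded for $(s,\tau)\in[-R,R]\times E$, for every $R>0$.

For $0<d\le1$ we also measure the size of the set where $u$ is large.

**(H$_d$)** For every $\varepsilon>0$ there are countably many open intervals $J_i$ such that $u$ is essentially bounded outside their union and
$$\sum_i\Big(\int_{J_i\cap I}(1+|u|)\,d\tau\Big)^d<\varepsilon .$$

**Remark 2.2.** Condition (H$_1$) *always* holds, by outer regularity of the measure $(1+|u|)\,d\tau$. If $u$ is locally bounded outside a finite set, then (H$_d$) holds for all $d$.

If $\Lambda$ is bounded on bounded sets, every process satisfies (B$_y$) and (A$_y$). For the latter, take $\lambda=2$ and $E=\{|u|\le N\}$ with $N$ large.

For general Lagrangians, neither condition can be omitted from the claims below that use it, even in the autonomous case. See [7] for (B$_y$), and Alberti's example [13, Example 5.1] for (A$_y$).

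## 3. The Lavrentiev gap and phenomenon under time translations

### 3.1. Non-occurrence of the Lavrentiev gap

We first bound the gap by the essential jump of the energy under translation. The proof is given in Section 4.

**Theorem 3.1 (Estimate of the gap).** *Let $(y,u)$ be a process on $I$ satisfying* (B$_y$).

1. *If $G^+(0)<+\infty$, there is an approximating sequence with*
$$\limsup_kF(y_k,u_k)\le G^+(0).$$
2. *Assume also* (A$_y$). *There is $\bar s\in\,]t,T[$, depending only on $u$ and $E$, such that some approximating sequence keeps both end points and satisfies*
$$\limsup_kF(y_k,u_k)\le G^+_{[t,\bar s]}(0)+G^-_{[\bar s,T]}(0),$$
*provided that the right-hand side is finite.*
3. *Under* (H$_d$), *both claims remain true when the essential infima are taken with respect to $\mathcal H^d$.*

*The approximating processes are restrictions to $I$ of reparametrizations of $(y,u)$.*

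**Theorem 3.2 (No gap at almost every translate).** *Let $(y,u)$ be a process on $I$ satisfying* (B$_y$). *There is a Lebesgue null set $N$ such that, for every $\omega\notin N$ with $G(\omega)<+\infty$, there is no gap at the translate by $\omega$. If* (A$_y$) *also holds, there is no two end point gap at these translates. Under* (H$_d$) *one can take $\mathcal H^d(N)=0$.*

*Proof.* In this proof, "null" and the essential limits refer to $\mathcal H^d$; the case $d=1$ is always allowed. Let $\bar s$ be given by Theorem 3.1, or be any point of $]t,T[$ if (A$_y$) is not assumed. Define $\Gamma:=(G_{[t,\bar s]},G_{[\bar s,T]})$ on $\{G<+\infty\}$.

For $U$ in a countable base of open sets of $\mathbb R^2$, let $O_U$ be the union of the open intervals that meet $\Gamma^{-1}(U)$ in a null set. Countably many of these intervals cover $O_U$, so $\Gamma^{-1}(U)\cap O_U$ is null. Let $N$ be the union, over all $U$, of this set and of the end points of the components of $O_U$. Then $N$ is null.

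Let $\omega\notin N$ and $\Gamma(\omega)\in U$. Suppose that $\Gamma^{-1}(U)$ meets $]\omega,\omega+\beta[$ or $]\omega-\beta,\omega[$ in a null set. Then $\omega$ belongs to $O_U$ or is an end point of one of its components, and both cases are excluded. Shrinking $U$, we obtain
$$G^\pm_J(\omega)\le G_J(\omega)\qquad\text{for } J=[t,\bar s],\ [\bar s,T],\ I .$$
Now apply Theorem 3.1 to $(y,u)$ and the Lagrangian $\Lambda(\cdot+\omega,\cdot,\cdot)$. Its hypotheses hold with the same set $E$, and hence with the same $\bar s$. □

**Remark 3.3.** Consider the structure assumption of [13]:
$$\{\Lambda<+\infty\}=\mathbb R\times D_\Lambda,\qquad (z,v)\in D_\Lambda,\ 0<\lambda\le1\ \Rightarrow\ (z,\lambda v)\in D_\Lambda. \tag{3.1}$$
Under (3.1), the boundedness hypothesis of [13, Theorem 3.1] implies (B$_y$) at a process of finite energy. Condition (S) gives $|G_J(\omega)-G_J(0)|\le C|\omega|$ for small $\omega$.

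For Borel Lagrangians, Theorem 3.1 therefore yields that result without radial convexity, and with convergence in $W^{1,1}$ even if $b$ is discontinuous. Under (A$_y$) it also preserves the final point.

### 3.2. Characterization of the Lavrentiev phenomenon

To translate a process while keeping its final point, we need some spare time. Suppose that $0\in\mathscr U$. For $0<h<T-t$, let $\mathscr M_h$ be the set of processes on $[t,T-h]$ with $y(t)=X$; their controls are merely integrable.

Given $(y,u)\in\mathscr M_h$ and $\omega\in[0,h]$, consider the admissible process that rests at $X$ until time $t+\omega$, follows the translate of $(y,u)$ by $\omega$, and then rests until time $T$. Denote its cost by $\mathcal C_\omega(y,u)$.

**Theorem 3.4 (The infimum over bounded controls).**

1. *Let $g=0$. Suppose that $\Lambda$ satisfies* (3.1), *is bounded on the bounded subsets of $\{\Lambda<+\infty\}$, and is continuous in $s$. Then*
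$$V_\infty=\inf\{G^+(0):(y,u)\text{ admissible}\}.$$
2. *Let $g$ be arbitrary and $0\in\mathscr U$. Suppose that $\Lambda$ is bounded on bounded sets and is continuous either in $s$ or in $(y,u)$. Then*
$$V_\infty=\inf_{h}\ \inf_{\mathscr M_h}\ \operatorname*{ess\,inf}_{\omega\in[0,h]}\mathcal C_\omega(y,u)=\lim_{h\to0^+}\ \inf_{\mathscr M_h}\ \frac1h\int_0^h\mathcal C_\omega(y,u)\,d\omega. \tag{3.2}$$

*In the setting of Claim 2, if $V_1<+\infty$, the Lavrentiev phenomenon is absent if and only if the following holds: for every $\varepsilon>0$ there are $h$ and $(y,u)\in\mathscr M_h$ such that $\mathcal C_\omega(y,u)\le V_1+\varepsilon$ on a set of $\omega$ of positive measure.*

*Proof.* In both settings, $G$ is continuous at $0$ for a process with bounded control and finite energy. If $\Lambda$ is continuous in $s$, this follows from bounded convergence. Otherwise, write
$$G(\omega)=\int_{I+\omega}\Lambda(s,y(s-\omega),u(s-\omega))\,ds$$
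and use bounded convergence together with the convergence in measure of the translates.

*Claim 1.* The observation above shows that the infimum is at most $V_\infty$. Conversely, if $G^+(0)<+\infty$, then $(y,u)\in D_\Lambda$ almost everywhere. Hence (B$_y$) holds, and Theorem 3.1 gives $V_\infty\le G^+(0)$.

*Claim 2.* Apply Theorem 3.2 to $(y,u)\in\mathscr M_h$, and complete the approximating processes with the two periods of rest. They are admissible, have bounded controls, and have the same final point as $y$. Thus $V_\infty\le\mathcal C_\omega(y,u)$ for a.e. $\omega\in[0,h]$. In particular $V_\infty$ is at most the essential infimum, which is at most the mean.

Conversely, let $(y,u)$ be admissible with $u$ bounded. Running its portion over $[T-2h,T]$ at double speed produces an element $(\tilde y,\tilde u)$ of $\mathscr M_h$. For a constant $C$ independent of $h$,
$$\mathcal C_\omega(\tilde y,\tilde u)\le G(\omega)+Ch+g(y(T))\qquad(0\le\omega\le h).$$
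The upper limit of the last infimum in (3.2) is therefore at most $\mathcal C(y,u)$. This proves (3.2), and the final assertion follows from its first equality. □

**Example 3.5.** For Manià's Lagrangian $(y^3-s)^2v^6$ and its minimizer $y(s)=s^{1/3}$ on $[0,1]$, we have $G(0)=0$ and $G(\omega)=+\infty$ for $\omega\ne0$. By (3.2), the Lipschitz infimum with end values $0$ and $1$ is
$$\lim_{h\to0^+}\inf\int_0^{1-h}\Big[\Big(y^3-\tau-\frac h2\Big)^2+\frac{h^2}{12}\Big](y')^6\,d\tau,$$
where the infimum is over all absolutely continuous $y$ with $y(0)=0$ and $y(1-h)=1$.

**Remark 3.6.** Some continuity is needed in Theorem 3.4. For $y'=u$, $X=t$, $g=0$ and $\Lambda=\chi_{\{y\ne s\}}$, one has $V_\infty=0$, while the other terms of (3.2) equal $T-t$. The same example shows that, at a single process, the inequality $G^+(0)\le G(0)$ is not necessary for the absence of the gap.

## 4. Proof of Theorem 3.1

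### 4.1. A lemma on the choice of the delays

**Lemma 4.1.** *Let $(y,u)$ be a process on $J=[p,q]$ satisfying* (H$_d$), *and let $w:=1+|u|/r$ with $0<r\le1$. Let $\mu$ be a Borel probability measure with compact support in $]\alpha,\beta[$, such that $\mu(Q)\le c|Q|^d$ for every interval $Q$.*

*For every $\eta\in\,]0,1[$ there are a relatively open set $B\subset J$ and a change of time $\varphi$ such that:*

(a) *$|B|\le\eta$, and $u$ is essentially bounded on $J\setminus B$;*

(b) *$\varphi(p)=p+\alpha$, $\varphi(q)=q+\beta$, $\varphi'=1$ a.e. on $J\setminus B$, and $\varphi'\ge w$ a.e. on $B$;*

(c) $\displaystyle\int_{J\setminus B}\Lambda(\varphi,y,u)\,d\tau\le\frac1{1-\eta}\int G_J\,d\mu .$

*Proof.* **i) The set $B$.** Put $\ell(Q):=\int_Qw\,d\tau$. Take the intervals given by (H$_d$), add two small intervals around $p$ and $q$, and let $B$ be the trace of their union on $J$. Since $x\mapsto x^d$ is subadditive, the sum of $\ell(Q)^d$ over the components $Q$ of $B$ can be made arbitrarily small. We arrange that
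$$c\sum_Q\ell(Q)^d\le\eta,\qquad \ell(B)<\min\big\{\eta,\ q-p,\ \operatorname{dist}(\operatorname{supp}\mu,\{\alpha,\beta\})\big\}. \tag{4.1}$$
Then (a) holds. The components of $B$ are $Q_-=[p,p'[$, $Q_+=\,]q',q]$, and at most countably many intervals $Q_j=\,]p_j,q_j[$. Set $D:=J\setminus B$.

**ii) A staircase on $D$.** For $\tau\in D$ define
$$e(\tau):=c\sum_{j:\,q_j\le\tau}\ell(Q_j)^d\ \in[0,\eta].$$
The intervals $L_j:=[e(p_j),e(q_j)[$ are pairwise disjoint and have length $c\,\ell(Q_j)^d$. They therefore fill $[0,e(q')[$ up to a Borel set $Z$ with $|Z|=0$. Moreover, for every $\tau\in D$,
$$[0,e(\tau)[\ \setminus Z=\bigcup_{j:\,q_j\le\tau}L_j. \tag{4.2}$$

**iii) The quantiles of $\mu$.** For $0<\theta<1$ let
$$\psi(\theta):=\min\{\omega:\mu(]-\infty,\omega])\ge\theta\}.$$
This map is nondecreasing and left continuous, takes values in $\operatorname{supp}\mu$, and pushes Lebesgue measure on $]0,1[$ forward to $\mu$. Since $\mu$ has no atoms, for $\theta<\theta'$ we have
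$$\theta'-\theta=\mu\big(]\psi(\theta),\psi(\theta')]\big)\le c\,\big(\psi(\theta')-\psi(\theta)\big)^d. \tag{4.3}$$
Let $\nu$ be the finite measure on $]0,1[$ with $\nu([\theta,\theta'[)=\psi(\theta')-\psi(\theta)$. By Tonelli's theorem,
$$\int_{\mathbb R}\nu(\theta+Z)\,d\theta=\nu(]0,1[)\,|Z|=0.$$
Hence $\nu(\theta+Z)=0$ for a.e. $\theta$.

**iv) Choice of the initial quantile.** For fixed $\tau$, the map $\theta\mapsto\theta+e(\tau)$ is a translation of $]0,1-\eta[$ into $]0,1[$. Consequently,
$$\begin{aligned}\int_0^{1-\eta}\!\!\int_D\Lambda\big(\tau+\psi(\theta+e(\tau)),y(\tau),u(\tau)\big)\,d\tau\,d\theta
&\le\int_D\int_0^1\Lambda\big(\tau+\psi(\theta),y(\tau),u(\tau)\big)\,d\theta\,d\tau\\
&\le\int G_J\,d\mu .\end{aligned}$$
We can thus fix $\theta\in\,]0,1-\eta[$ such that $\nu(\theta+Z)=0$ and the delay $\delta(\tau):=\psi(\theta+e(\tau))$ satisfies
$$\int_D\Lambda(\tau+\delta(\tau),y,u)\,d\tau\le\frac1{1-\eta}\int G_J\,d\mu. \tag{4.4}$$

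**v) The change of time.** Set
$$\Delta_-:=\delta(p')-\alpha,\qquad\Delta_j:=\delta(q_j)-\delta(p_j),\qquad\Delta_+:=\beta-\delta(q').$$
By (4.3), $\Delta_j\ge\ell(Q_j)$. By (4.1), $\Delta_\pm\ge\ell(Q_\pm)$. From (4.2) and $\nu(\theta+Z)=0$ we get, for $\tau\in D$,
$$\delta(\tau)-\delta(p')=\nu\big([\theta,\theta+e(\tau)[\big)=\sum_{j:\,q_j\le\tau}\Delta_j. \tag{4.5}$$
In other words, the delay grows only across the components of $B$.

Define $\varphi$ by $\varphi(p)=p+\alpha$ and
$$\varphi'=1\ \text{ on }D,\qquad\varphi'=1+\frac{\Delta_i}{\ell(Q_i)}\,w\ \text{ on each component }Q_i\text{ of }B .$$
By (4.5), $\varphi'$ is integrable, $\varphi(\tau)=\tau+\delta(\tau)$ on $D$, and $\varphi(q)=q+\beta$. This proves (b), and (c) is (4.4). □

### 4.2. Changes of time and convergence

**Lemma 4.2.** *Let $\varphi_k$ be changes of time on $I$ with $\varphi_k(t)=t$, $\varphi_k(T)\ge T$ and $\|\varphi_k'-1\|_1\to0$. For every process $(y,u)$ on $I$, the restrictions of $(y^{\varphi_k},u^{\varphi_k})$ to $I$ converge to $(y,u)$ in $W^{1,1}\times L^1$.*

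*Proof.* Let $R_kf$ be the restriction to $I$ of $(f/\varphi_k')\circ\varphi_k^{-1}$. The linear operators $R_k$ have norm at most $1$ on $L^1(I)$. For continuous $f$,
$$\|R_kf-f\|_1=\int_{\varphi_k^{-1}(I)}\big|f-(f\circ\varphi_k)\varphi_k'\big|\,d\tau\to0,$$
because $\varphi_k'\to1$ in $L^1$ and $\varphi_k$ tends uniformly to the identity. By density, $R_kf\to f$ for every $f\in L^1$. It remains to take $f=u$ and $f=y'$. □

### 4.3. Proof of Theorem 3.1

We work with $\mathcal H^d$ under (H$_d$), so that Claim 3 is proved along with the others. Let $r$ be as in (B$_y$) and put $w:=1+|u|/r$. Let $C$ be a bound in (B$_y$), and in (A$_y$) when it is assumed, for $R=|t|+|T|+1$.

**i) Gaining a small delay.** Let $J\subset J'\subset I$ be compact intervals with $G^+_{J'}(0)<+\infty$, and let $0<\beta<1$. The Borel set
$$\{\omega\in\,]0,\beta[\ :\ G_{J'}(\omega)\le G_{J'}^+(0)+\beta\}$$
has positive $\mathcal H^d$ measure. By Frostman's lemma [15, Theorem 8.8], every such Borel set contains the compact support of a probability measure $\mu$ with $\mu(Q)\le c|Q|^d$ for some $c$ and all intervals $Q$. For $d=1$, normalized Lebesgue measure on a compact subset suffices.

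Apply Lemma 4.1 on $J$ with $\alpha=0$ and $\eta=\beta$. The control $u^\varphi$ is bounded. On $B$ we have $1/\varphi'\le1$ and $|u|/\varphi'\le r$, and moreover $\int_B\varphi'=|B|+\beta\le2\beta$. Using (2.1), (B$_y$) and $G_J\le G_{J'}$, we obtain
$$F(y^\varphi,u^\varphi)\le\frac{G^+_{J'}(0)+\beta}{1-\beta}+2C\beta,\qquad\int_J|\varphi'-1|\,d\tau=\beta. \tag{4.6}$$
The delay $\varphi(\tau)-\tau$ increases from $0$ to $\beta$ along $J$.

The same argument on $]-\beta,0[$ gives a change of time whose delay increases from $-\beta$ to $0$. It satisfies (4.6) with $G^-_{J'}(0)$ in place of $G^+_{J'}(0)$.

**ii) Proof of Claim 1.** Take $J=J'=I$ and restrict $(y^\varphi,u^\varphi)$ to $I$, which does not increase the energy. Let $\beta\to0$ and use (4.6) and Lemma 4.2.

**iii) Recovering time.** Assume (A$_y$). After shrinking $E$, we may suppose that $u$ is bounded on $E$. By Lebesgue's differentiation theorem, there is $\bar s\in E\cap\,]t,T[$ such that, with $J_\rho:=[\bar s-\rho,\bar s+\rho]$,
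$$\int_{J_\rho\setminus E}(1+|u|)\,d\tau=o(\rho).$$
On $J_\rho$ set $\varphi'=1/\lambda$ in $E$ and $\varphi'=w$ outside $E$. Then
$$\int_{J_\rho}\varphi'\,d\tau=\frac{2\rho}\lambda+o(\rho)=:2\rho-2\beta,$$
where $0<\beta<\rho<1$ for small $\rho$. The reparametrized control on this piece is bounded. By (A$_y$) and (B$_y$), its energy is at most $2C\rho$.

**iv) Proof of Claim 2.** By Step i, choose a change of time on $[t,\bar s-\rho]$ whose delay goes from $0$ to $\beta$, and one on $[\bar s+\rho,T]$ whose delay goes from $-\beta$ to $0$. The piece built in Step iii joins them into a change of time $\varphi$ of $I$ onto itself. We have $\|\varphi'-1\|_1\le6\rho$ and
$$F(y^\varphi,u^\varphi)\le\frac{G^+_{[t,\bar s]}(0)+G^-_{[\bar s,T]}(0)+2\beta}{1-\beta}+6C\rho .$$
Let $\rho\to0$ and apply Lemma 4.2. □

## 5. Every compact null set can be exceptional

Here $n=m=1$, $y'=u$, and there are no constraints. We write $F(z)$ for $F(z,z')$. Smooth Lagrangians adapted to an arc with a closed null singular set go back to Davie [8]. In our case one Lagrangian must produce a gap at all the prescribed translates at once.

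**Theorem 5.1.** *Let $K\subset\mathbb R$ be compact with $|K|=0$. There are an interval $I$, an arc $y_*\in W^{1,2}(I)$ and $\Lambda\in C^\infty(\mathbb R^3)$, with $\Lambda\ge v^2$ and $\Lambda_{vv}\ge2$, such that for every $\omega\in K$:*

1. *the translate of $y_*$ by $\omega$ has energy $4$;*
2. *$F(z)\ge5$ for every Lipschitz $z$ on $I+\omega$ whose end values are within $1/4$ of those of the translate.*

*Proof.* Denote by $K_\eta$ the open $\eta$-neighborhood of $K$, so that $|K_\eta|\to0$ as $\eta\to0$. Put $M_j:=2^j$.

**i) A Cantor set.** The only interval of generation $0$ is $[0,1]$, of length $\ell_0=1$. Divide each interval of generation $j$, of length $\ell_j$, into $n_j$ equal *cells*. The last quarters of the cells form generation $j+1$. Thus $\ell_{j+1}=\ell_j/(4n_j)$, and the union $Z_j$ of generation $j$ has measure $4^{-j}$.

Choose $n_j$ so large that
$$\eta_j:=\frac{\ell_{j+1}}{4M_{j+1}}=\frac{\ell_j}{32\,n_jM_j}\qquad\text{satisfies}\qquad|K_{2\eta_j}|<\frac{\ell_j}{512M_j}. \tag{5.1}$$
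Then choose an open set $W_j$ with $K\subset W_j\subset K_{\eta_j}$ and $|W_j|\le\eta_j/2$.

**ii) The arc.** Let $\sigma:\mathbb R\to\mathbb R$ be the Lipschitz function with $\sigma(-1/4)=0$ and
$$\sigma'=\frac12\ \text{ outside }[0,1],\qquad\sigma'=\frac1{2M_j}\ \text{ on }Z_j\setminus Z_{j+1}.$$
Since $\sigma'>0$ a.e., its inverse is locally absolutely continuous. Let $y_*$ be this inverse on $I:=[0,\sigma(5/4)]\subset[0,1]$. Then
$$\int_I(y_*')^2\,ds=\int_{-1/4}^{5/4}\frac{dy}{\sigma'(y)}=1+\sum_{j\ge0}2^{j+1}\cdot\frac34\cdot4^{-j}=4 .$$

**iii) The Lagrangian.** Let $\Theta\ge0$ be a smooth function whose zero set is the closed set $\{(s,y):s-\sigma(y)\in K\}$. It has a lower bound $\theta_j>0$ on the compact set
$$\{(s,y)\in(K+I)\times[0,1]:\ s-\sigma(y)\notin W_j\}.$$
Put $a_j:=5\cdot512/(\theta_j\ell_j)$. Take a smooth convex function $\rho\ge0$ that vanishes on $]-\infty,1/4]$ and satisfies $\rho(v)\ge v$ for $v\ge1/2$. The locally finite sum
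$$A(v):=\sum_ja_jM_j\,\rho(v/M_j)$$
is smooth and convex, and $A(v)\ge a_jv$ for $v\ge M_j/2$. Define
$$\Lambda(s,y,v):=v^2+\Theta(s,y)A(v).$$
Claim 1 follows from Step ii.

**iv) Fast crossings.** Let $z$ be as in Claim 2 and suppose that $F(z)<5$. Say that $z$ *crosses* an interval $P$ during $[s_0,s_1]$ if $z([s_0,s_1])=P$, $z(s_0)=\min P$ and $z(s_1)=\max P$. A crossing of an interval of generation $j$ is *fast* if it takes time at most $\ell_j/M_j$.

There is a fast crossing of generation $0$. Since $z$ is Lipschitz, there is a largest generation $j$ with a fast crossing. Fix such a crossing, of $P$ during $[s_0,s_1]$, and set
$$\delta(s):=s-\sigma(z(s)),\qquad H:=\{s\in[s_0,s_1]:\delta(s)\notin W_j,\ z'(s)\ge M_j/2\}.$$
On $H$ we have $\Lambda(s,z,z')\ge\theta_ja_jz'$. Therefore
$$\int_Hz'\,ds\le\frac{\ell_j}{512}. \tag{5.2}$$

**v) The delay often visits $W_j$.** Let $t_0:=s_0$, and let $t_i$ be the first time in $[s_0,s_1]$ at which $z$ reaches the right end of the $i$-th cell of $P$. Call $I_i:=[t_{i-1},t_i]$ *marked* if $\delta(I_i)$ meets $W_j$. For an unmarked interval,
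$$\frac{\ell_j}{n_j}=\int_{I_i}z'\,ds\le\frac{M_j}2|I_i|+\int_{H\cap I_i}z'\,ds .$$
The right-hand sides add up to at most $\ell_j/2+\ell_j/512$. Hence at least $n_j/4$ intervals are marked.

**vi) A lower bound for the variation of the delay.** Let $O:=K_{2\eta_j}\setminus W_j$. Within each $I_i$, the arc $z$ crosses the last quarter of a cell. By the maximality of $j$, this takes time greater than $4\eta_j$, while $\sigma(z)$ increases by at most $2\eta_j$. Thus $\delta(I_i)$ is an interval of length at least $2\eta_j$.

If $I_i$ is marked, $\delta(I_i)$ contains an interval of length $\eta_j$ with an end point in $W_j$. That interval lies in $K_{2\eta_j}$, so $|\delta(I_i)\cap O|\ge\eta_j/2$. The area formula gives
$$\int_{s_0}^{s_1}|\delta'|\,\chi_O(\delta)\,ds\ge\frac{n_j\eta_j}8=\frac{\ell_j}{256M_j}. \tag{5.3}$$

**vii) An upper bound.** On $P$, the function $\sigma$ is increasing, with Lipschitz constant $1/(2M_j)$. At almost every point of $[s_0,s_1]$ where $\delta'<0$, we therefore have $z'>2M_j$ and $-\delta'\le z'/(2M_j)$. If also $\delta\in O$, the point belongs to $H$. Since $|\delta'|=\delta'+2(\delta')^-$, estimates (5.1) and (5.2) yield
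$$\int_{s_0}^{s_1}|\delta'|\,\chi_O(\delta)\,ds\le\int_{\delta(s_0)}^{\delta(s_1)}\chi_O(x)\,dx+\frac1{M_j}\int_Hz'\,ds<\frac{\ell_j}{256M_j}.$$
This contradicts (5.3). □

**Remark 5.2.** A Borel probability measure that is not absolutely continuous charges a compact null set. Hence such a measure cannot replace Lebesgue measure in Theorem 3.2, even for smooth Lagrangians.

In contrast, keep an arc $y_*$ as above, but let $\Theta$ correspond to a nowhere dense compact set $K$ of positive measure. For $\Lambda=v^2+\Theta v^4$ we have $G=4$ on $K$, and $G=+\infty$ on the dense open set $\mathbb R\setminus K$ because $y_*'\notin L^4$. Theorem 3.2 still excludes the gap for almost every $\omega\in K$.

## 6. Dynamics with a drift

We finally consider
$$y'=f(y)+b(y)u,\qquad u\in\mathbb R^m, \tag{6.1}$$
with $f$ and $b$ locally Lipschitz on $\mathbb R^n$. Autonomous Lagrangians with a gap are known for particular systems of this form. One is Manià's example with time as a state variable, and another is Sarychev's second order example [16]. We adapt the barrier argument of [2, 11] to a general system.

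**Theorem 6.1.**

1. *Suppose that $b(X)\ne0$ and $f(X)\notin\operatorname{Im}b(X)$. For every sufficiently small $T>0$ there is an autonomous $\Lambda\in C^\infty$, with $\Lambda-|u|^2$ nonnegative and convex in $u$, for which $V_1<V_\infty$ on $[0,T]$. Here $y(0)=X$, $\mathscr S=\mathbb R^n$ and $g=0$.*
2. *Suppose that $b$ has constant positive rank. The following are equivalent:*
   - *$V_1=V_\infty$ for all $I,X,\mathscr S,g$ and all autonomous Borel $\Lambda\geq 0$ that are bounded on bounded sets;*
   - *$f(x)\in\operatorname{Im}b(x)$ for every $x\in\mathbb R^n$.*

*Proof.* **i) Preliminaries.** For Claim 1 we may take $X=0$. Choose a vector $p$ orthogonal to $\operatorname{Im}b(0)$ with $p\cdot f(0)=1$, and a unit vector $e$ with $b(0)e\ne0$. As long as $|y|\le1$,
$$|y'|\le C(1+|u|),\qquad|p\cdot y'-1|\le C|y|(1+|u|). \tag{6.2}$$
For small $T\le1$, every control with $\|u\|_2\le1$ has a trajectory on $[0,T]$ that stays in the unit ball. The constants below do not depend on $T$. Set
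$$\Psi(y):=\frac{p\cdot y}{|y|^{5/4}}\qquad(y\ne0).$$

The control $u_*(s):=s^{-1/3}e$ has $\|u_*\|_2^2=3T^{1/3}$, and its trajectory satisfies
$$y_*(s)=\tfrac32s^{2/3}b(0)e+O(s).$$
Hence $\Psi(y_*(s))=O(s^{1/6})$. For some $c>0$ and small $T$, we therefore have $|y_*(s)|\ge c\,s^{2/3}$ and $\Psi(y_*(s))<1/2$ on $]0,T]$.

**ii) A barrier.** Let $\zeta\ge0$ be smooth, compactly supported in $]1/2,3[$ and equal to $1$ on $[1,2]$. The function
$$\Theta(y):=e^{-1/|y|}\zeta(\Psi(y)),\qquad\Theta(0):=0,$$
is smooth and vanishes along $y_*$. Write $\xi:=4C(1+|u|)$, and choose $C_1$ so that
$$A(u):=C_1e^{|u|^6}\ge\xi^5e^{\xi^4}\qquad\text{for all }u.$$
When $0<|y|\le1$ and $1\le\Psi(y)\le2$, the estimates (6.2) give
$$\frac d{ds}\Psi(y)\ge|y|^{-5/4}-\frac\xi{|y|}.$$
The right-hand side is negative only if $1/|y|<\xi^4$. In that case $\xi/|y|\le\xi^5\le\Theta(y)A(u)$. Thus, throughout this region,
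$$-\frac d{ds}\Psi(y)\le\Theta(y)A(u). \tag{6.3}$$

**iii) Bounded controls cannot cross the barrier cheaply.** Let $u$ be bounded and suppose that
$$\int_0^T\big(|u|^2+\Theta(y)A(u)\big)\,ds<1.$$
By (6.2), $p\cdot y'\ge1/2$ whenever $y$ is close to $0$. Since $y$ is Lipschitz, $\Psi(y(s))\to+\infty$ as $s\to0^+$.

Let $]0,s_1[$ be the largest initial interval on which $y\neq0$ and $\Psi(y)>1$. Then $y(s_1)\ne0$, because $p\cdot y$ is positive on this interval and increases near the origin. By (6.3), a descent of $\Psi(y)$ from $2$ to $1$ costs at least $1$. Hence $\Psi(y(s_1))>1$, and so $s_1=T$.

It follows that $|y|^{5/4}\le p\cdot y$ on $[0,T]$. With $R:=\max|y|$, integration of (6.2) gives
$$R^{5/4}\le T+2CR\sqrt T.$$
Therefore $R\le C_2T^{4/5}$.

**iv) Proof of Claim 1.** Take a smooth function $W$ with $0\le W\le1/T$, equal to $1/T$ for $|y|\le C_2T^{4/5}$ and to $0$ for $|y|\ge2C_2T^{4/5}$. Define
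$$\Lambda(y,u):=|u|^2+\Theta(y)A(u)+W(y).$$
By Step iii, a bounded control with energy less than $1$ would have $\int_0^TW(y)\,ds=1$, which is absurd. Thus $V_\infty\ge1$.

On the other hand, $W(y_*(s))=0$ for $s\ge C_3T^{6/5}$. For small $T$ we obtain
$$V_1\le F(y_*,u_*)\le3T^{1/3}+C_3T^{1/5}<1 .$$

**v) Proof of Claim 2.** The range condition is necessary by Claim 1. Conversely, assume that it holds. Since $b$ has constant rank, its pseudoinverse $b^\dagger$ is continuous. The feedback $v:=u+b^\dagger(y)f(y)$ turns (6.1) into $y'=b(y)v$, and it preserves both integrability and boundedness of the control.

The new Lagrangian $\Lambda(y,v-b^\dagger(y)f(y))$ is autonomous, Borel and bounded on bounded sets. All the functions $G_J$ are then constant, so Theorem 3.1 excludes the two end point gap at every process of finite energy. Hence $V_1=V_\infty$. □
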